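# The Price of Positivity: Minimax Bias and Critical Damping for Zeroth-Order Second-Moment States

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive zeroth-order (ZO) optimizers maintain second-moment states that must be nonnegative or positive semidefinite. With $q$ sampled directions, Corrected Same-Query Extrapolation (C-SQE) lowers the bias of Adam's state from $O(q^{-1})$ to $O(q^{-2})$, provided the state is bounded away from zero. We determine how far any correction can go without this proviso, in the worst case over $G$-Lipschitz oracles queried at prescribed, separated points. For Adam's state with decay $\beta$, after at least $1/(1-\beta)$ steps, the minimax bias is $\Theta(G^2\sqrt{1-\beta}/q)$ for every $q\ge2$. For the Shampoo-type state of an $m\times n$ block, it is $\Theta(G^2\min\{n,\sqrt{mn(1-\beta)}\}/q)$ in normalized nuclear norm. The matrix lower bound holds as $q\to\infty$, for corrections whose second moments grow at most polynomially in $q$. If $m$ and $n$ then grow proportionally, the damping has a sharp threshold, given by a Marchenko–Pastur edge. At or above it, an explicit correction removes all but a vanishing fraction of the plug-in bias. Below it, every such correction retains a constant fraction.

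## 1 Introduction

ZO optimizers replace gradients by averages of random finite differences, which allows large models to be tuned with forward passes alone (Malladi et al., 2023). Adaptive variants square these estimates to build a preconditioner (Chen et al., 2019). Squaring turns noise into bias: with $q$ directions, each coordinate of the second moment is inflated by an amount of order $1/q$ (Dbouk et al., 2026).

C-SQE (Anonymous, 2026) removes this term with a half-sample jackknife and restores nonnegativity by a rational correction. Its Corollary 4.1 gives a one-step state bias of $O(q^{-2})$ when the exact second moment is strictly positive, with a constant that may depend on that moment. The paper also constructs updates with bias $O(q^{-L})$ for every $L$, but its guarantee for the retained state stays at $q^{-2}$. It leaves other state constraints open. The main example is the positive semidefinite (PSD) cone, used by full-matrix AdaGrad and Shampoo (Duchi et al., 2011; Gupta et al., 2018).

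Without the constraint, two directions already give an exactly unbiased state. All remaining bias is therefore a cost of feasibility, which leads to our first question.

> ***Q1*: How small can the bias of a feasible second-moment state be?**

We answer *Q1* up to absolute constants. For an $m\times n$ gradient block averaged with exponential weights $w_1,\dots,w_T$, the answer is $G^2\Lambda/q$, where

$$\Lambda:=\inf_{x>0}\Big\{mx+n\sum_{t=1}^T\frac{w_t^2}{x+w_t}\Big\}.\tag{1}$$

An optimizer adds a damping term $\epsilon I$ before inverting its state, so only the damped state has to be PSD. This raises a second question.

> ***Q2*: How much damping makes the bias removable?**

In high dimension the answer is again $G^2\Lambda/q$, now with leading constant exactly one.

Our contributions are listed below. The lower bounds use prescribed, separated query points, a condition that is vacuous for one step. For matrices they are asymptotic in $q$ and assume polynomially bounded second moments.

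- **A bias inequality for PSD statistics.** We bound from below the bias of every PSD statistic in a matrix exponential family satisfying three moment conditions. The variance of the statistic plays no role (Theorem 3.1).
- **Optimality of the rational correction.** For every $q\ge2$, decay and horizon, each nonnegative Adam state has worst-case bias $\Omega(G^2\Lambda/q)$. C-SQE matches this for even $q$ (Theorem 4.1). Its positivity hypothesis is therefore necessary, for it and for every other method.
- **Minimax bias on the PSD cone.** We give a correction with bias $O(G^2\Lambda/q)$ at prescribed points, and a matching lower bound for all block shapes (Theorem 4.2).
- **Critical damping.** When $q\to\infty$ and then $m,n\to\infty$ proportionally, at fixed decay and horizon, the threshold is $\epsilon=G^2\Lambda/q$ (Theorem 4.3).

## 2 Preliminaries and Related Work

### 2.1 Zeroth-Order Queries

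We use the oracle model of Anonymous (2026), in dimension $d\ge2$.

**Assumption 2.1 (Oracle).** *Almost surely, $f(\cdot;\xi)$ is $G$-Lipschitz on $\mathbb R^d$. The mean $F=\mathbb E f(\cdot;\xi)$ is bounded below, and its gradient and Hessian are Lipschitz with some finite constants.*

Fix a radius $r>0$. At step $t\le T$, draw $q\ge2$ independent pairs $(z_{ti},\xi_{ti})$, with $z_{ti}$ uniform on the unit sphere and independent of $\xi_{ti}$. The directional estimates at the point $x_t$ are

$$\widehat g_{ti}=\frac d{2r}\big(f(x_t+rz_{ti};\xi_{ti})-f(x_t-rz_{ti};\xi_{ti})\big)z_{ti}.$$

The points are *prescribed* if they are deterministic, and *separated* if also $\|x_s-x_t\|\ge6r$ for $s\ne t$. They are *adaptive* if $x_t$ may depend on earlier observations.

### 2.2 Feasible States

**Target.** Arrange $mn\le d$ fixed coordinates of $\widehat g_{ti}$ into a matrix $X_{ti}\in\mathbb R^{m\times n}$. Let $H_t$ be its mean given the past, and let $\bar X_t$ be the average over $i$. For $\beta\in[0,1)$, the noise-free state is

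$$V_T=\sum_{t=1}^Tw_tH_tH_t^\top,\qquad w_t=\gamma\beta^{T-t},\qquad\gamma=1-\beta.$$

The case $m=n=1$ is one coordinate of Adam or RMSProp. Because $H_t$ is the mean of the estimate, only sampling bias is measured.

**Rules.** A *rule* is an integrable symmetric $m\times m$ matrix $\widehat V$ computed from all directions, all function values and independent randomness. Its memory and running time are unrestricted. It is *$\epsilon$-feasible* if $\widehat V+\epsilon I\succeq0$. Define

$$\operatorname{Bias}(\widehat V)=\sup_f\frac1m\big\|\mathbb E[\widehat V-V_T]\big\|_*,$$

where $f$ ranges over Assumption 2.1 and $\|\cdot\|_*$ is the nuclear norm. Lower bounds in this norm also hold in operator norm. A sequence of rules $(\widehat V_q)$ is *tame* if $\sup_f\mathbb E\|\widehat V_q\|_F^2$ is bounded by a polynomial in $q$, which may depend on all other parameters.

**Notation.** The letters $c,C$ denote positive absolute constants unless stated otherwise. We write $A=A_+-A_-$ for the positive and negative parts of a symmetric matrix. Put $\tau=\min\{T,\lceil1/(2\gamma)\rceil\}$ and $N=n\tau$. Lemma A.1 shows that

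$$\tfrac14\gamma\min\{N,\sqrt{mN}\}\le\Lambda\le3\gamma\min\{N,\sqrt{mN}\}.\tag{2}$$

### 2.3 Related Work

**Bias correction in optimizers.** The closest work is Anonymous (2026), whose rational rule we analyze over many steps and from a zero initial state. Dbouk et al. (2026) identify the isotropic inflation of ZO second moments. Nayak et al. (2026) correct the leading bias of inverse-root preconditioners by Taylor expansion. These works study particular estimators, while our lower bounds range over rules.

**Range-preserving estimation.** The conflict between positivity and exact unbiasedness is well known. It appears for variance components (LaMotte, 1973), Monte Carlo estimators (Jacob & Thiery, 2015) and quantum tomography (Schwemmer et al., 2015). Hartung (1981) minimizes bias among nonnegative quadratic estimators. For one scalar step, a $1/q$ barrier resembles the classical saturation of positive approximation operators (DeVore & Lorentz, 1993). To our knowledge, the dependence on dimension and memory, and the sharp threshold, are new.

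**Lower-bound methods.** Derumigny & Schmidt-Hieber (2023) show that small bias can force large variance. In Theorem 3.1, no amount of variance helps. Its proof integrates by parts against a prior, as in the van Trees inequality (Gill & Levit, 1995). We also use Le Cam's local Gaussian approximation, deconvolution by imaginary noise (Stefanski, 1989), and Gordon's comparison inequality.

## 3 The Cost of Feasibility and the Proposed Method

### 3.1 A Bias Inequality

Let $S$ be a random symmetric $m\times m$ matrix under a law $P_0$. Consider the family $dP_K=e^{\langle K,S\rangle-\psi(K)}dP_0$, where $\psi$ is finite near $\mathcal K=\{0\preceq K\preceq I/8\}$. Write

$$M_K=\mathbb E_KS-\mathbb E_0S,\qquad\bar S=S-\mathbb E_KS,\qquad\Gamma_K=\mathbb E_K\bar S^2.$$

**Theorem 3.1 (Bias of PSD statistics).** *Suppose that, for some $A,N\ge1$ and all $K\in\mathcal K$,*

$$\|M_K\|_*\le AN\operatorname{tr}K,\qquad A^{-1}mN\,I\preceq\Gamma_K\preceq AmN\,I,\qquad\mathbb E_K\operatorname{tr}\bar S^3\le Am^3N.\tag{3}$$

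*Then there is $c(A)>0$ such that every statistic $R\succeq0$ satisfies*

$$\sup_{K\in\mathcal K}\frac1m\|\mathbb E_KR-M_K\|_*\ge c(A)\min\{N,\sqrt{mN}\}.$$

The proof, in Appendix A.1, tests $R$ against the PSD matrix $(\bar S-aI)^2$. For a suitable $a$, the unbiased statistic $S-\mathbb E_0S$ has negative expected inner product with this matrix. After averaging over $K$, so does every nearly unbiased statistic.

### 3.2 Deferred Clipping

The plug-in state $\sum_tw_t\bar X_t\bar X_t^\top$ has bias of order $G^2n(1-\beta^T)/q$ (Lemmas A.2 and A.3). For $m=n=1$ and even $q$, C-SQE forms half-sample means $\bar X_t',\bar X_t''$ and retains

$$v_t=\frac{A_t^2}{A_t+C_t},\qquad A_t=\beta v_{t-1}+\gamma\bar X_t^2,\qquad C_t=\frac\gamma4(\bar X_t'-\bar X_t'')^2,\tag{4}$$

with $0/0=0$.

For general blocks, we accumulate a signed U-statistic and clip it only when a preconditioner is needed. Starting from $\widetilde V_0=0$, set

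$$\widetilde V_t=\beta\widetilde V_{t-1}+\frac\gamma{q(q-1)}\sum_{i\ne j}X_{ti}X_{tj}^\top,\qquad\widehat V^{\rm D}=(\widetilde V_T+\epsilon I)_+-\epsilon I.\tag{5}$$

This rule is $\epsilon$-feasible, uses the same queries, and stores one $m\times m$ matrix between steps. Eigenvalue clipping is a classical device (Amemiya, 1985). Our contribution is to show that it is optimal here.

## 4 Theory

### 4.1 Minimax Bias

For coordinate states, the bounds are nonasymptotic and need no variance condition.

**Theorem 4.1 (Adam and RMSProp).** *Let $m=n=1$, with any $q\ge2$, $T\ge1$ and $\beta\in[0,1)$.*

*(a) At separated points, every $\epsilon$-feasible rule has $\operatorname{Bias}\ge cG^2\gamma\sqrt\tau/q-\epsilon$.*

*(b) For even $q$ and $v_0=0$, the state (4) has $\operatorname{Bias}(v_T)\le CG^2\gamma\sqrt\tau/q$, even at adaptive points.*

In the long run, C-SQE thus improves on the plug-in state by a factor of order $\sqrt{1-\beta}$, and no nonnegative state does better. The proof is in Appendix A.2. It also determines the best constant in a $q^{-2}$ guarantee.

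**Corollary 4.1 (The positivity hypothesis).** *Consider one step from an incoming scalar state $v_0$, with $0<\nu:=\beta v_0\le c\gamma G^2$ and target $\nu+\gamma H_1^2$. If a nonnegative next state has bias at most $C_bq^{-2}$ for all oracles and all even $q$, then $C_b\ge c\gamma^2G^4/\nu$. The rule (4) achieves $C_b\le C\gamma^2G^4/\nu$.*

We next treat the PSD cone.

**Theorem 4.2 (Matrix states).** *Fix any $m,n,T,\beta$ and $d\ge\max\{2,mn\}$.*

*(a) At prescribed points, $\operatorname{Bias}(\widehat V^{\rm D})\le CG^2\Lambda/q$ for all $q\ge2$ and $\epsilon\ge0$. At adaptive points, this holds with an extra factor $\log(2+q/\gamma)$.*

*(b) At separated points, for every $\lambda\ge0$, every tame sequence of $(\lambda G^2/q)$-feasible rules satisfies*

$$\liminf_{q\to\infty}q\operatorname{Bias}(\widehat V_q)\ge G^2(c\Lambda-\lambda).$$

The proof is in Appendix A.3. Part (a) also supplies the scalar upper bound for odd $q$.

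### 4.2 Critical Damping

By Theorem 4.2, damping much smaller than $G^2\Lambda/q$ does not change the order of the minimax bias. The next result locates the transition exactly.

**Theorem 4.3 (Sharp threshold).** *Fix $T$, $\beta$ and $\kappa\ge0$. Let $m,n\to\infty$ with $m/n\to\alpha\in(0,\infty)$ and any $d\ge mn$. Use separated points and damping $\epsilon=\kappa G^2\Lambda/q$.*

*(a) If $\kappa<1$, there is $c'=c'(\alpha,\beta,T,\kappa)>0$ such that, for all large $n$, every tame sequence of $\epsilon$-feasible rules satisfies*

$$\liminf_{q\to\infty}q\operatorname{Bias}(\widehat V_q)\ge c'G^2n.$$

*(b) If $\kappa\ge1$, then*

$$\limsup_{q\to\infty}q\operatorname{Bias}(\widehat V^{\rm D})=G^2\cdot o(n).$$

For isotropic noise of maximal size and no signal, the limiting spectrum of $\widetilde V_T$ extends down to $-G^2\Lambda/q$. Part (a) says that no tame rule can avoid this negative spectrum while staying nearly unbiased. Part (b) says that no other gradient sequence or Lipschitz oracle pushes a positive fraction of the spectrum further down. The proof is in Appendix A.4.

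## 5 Examples

Table 1 evaluates (2) for common exponentially averaged states.

**Table 1:** Worst-case bias for $T\ge1/\gamma$ and $\epsilon=0$, in units of $G^2/q$ and up to absolute constants, under the hypotheses of Theorems 4.1 and 4.2.

| State | $(m,n)$ | Plug-in | Minimax |
|---|---|---|---|
| Adam, RMSProp | $(1,1)$ | $1$ | $\sqrt\gamma$ |
| Squared norm of a row or block | $(1,n)$ | $n$ | $\sqrt{n\gamma}$ |
| Shampoo, square layer | $(n,n)$ | $n$ | $n\sqrt\gamma$ |
| Full matrix | $(d,1)$ | $1$ | $\min\{1,\sqrt{d\gamma}\}$ |

**When correction cannot help.** If $m\ge n\tau$, the uncorrected state is already optimal up to a constant. This covers full-matrix states with $d\ge1/\gamma$, and a single step of square Shampoo.

**Size of the threshold.** For $T=1$ and $m\le n$, equation (1) gives $\Lambda=\gamma(2\sqrt{mn}-m)$. In general, bounding $x+w_t$ between $x$ and $x+\gamma$ gives

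$$2\Big(mn\sum_tw_t^2\Big)^{1/2}-m\gamma\le\Lambda\le2\Big(mn\sum_tw_t^2\Big)^{1/2}.$$

For a square layer with $\beta=0.99$ and large $T$, the critical damping lies between $0.131$ and $0.142$ times $G^2n/q$.

## 6 Conclusion

One quantity, $G^2\Lambda/q$, gives both the order of the unavoidable state bias and the damping at which that bias becomes removable. Uniformly over oracles, the $1/q$ rate of an undamped feasible state cannot be improved. A correction can gain only by averaging over steps and columns. C-SQE achieves the full gain for Adam, and deferred clipping achieves it for every block shape.

**Limitations.** Our results concern state bias and imply no lower bound on optimization error. The multi-step lower bounds use gradients that vary freely between separated points, and slowly varying gradients may allow smaller bias. The matrix lower bounds take $q\to\infty$ at fixed dimension. We do not establish the threshold when $q$ is comparable to or smaller than $d$.

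## A Proofs

By scaling, take $G=1$. For matrices, $\|\cdot\|$ is the operator norm. We begin with three lemmas.

**Lemma A.1 (Weights).** *The last $\tau$ weights are at least $\gamma/2$. Moreover, $\sum w_t\le2\gamma\tau$, $\sum w_t^2\le2\gamma^2\tau$, and (2) holds.*

*Proof.* We have $\beta^{\tau-1}\ge1-(\tau-1)\gamma\ge1/2$, $\sum w_t\le\min\{\gamma T,1\}$ and $w_t\le\gamma$. The upper bound in (2) follows from $\Lambda\le\min\{n\sum w_t,\,2(mn\sum w_t^2)^{1/2}\}$.

The expression in (1) is at least $mx+N\gamma^2/(4x+2\gamma)$. For $x\le\gamma/2$, this is at least $N\gamma/4$. Otherwise it is at least $mx+N\gamma^2/(8x)\ge\gamma\sqrt{mN/2}$. □

Write $\bar w\ge\gamma/2$ for the average of the last $\tau$ weights.

**Lemma A.2 (Directional noise).** *Condition on the past, and let $\Sigma_t$ be the covariance of $\operatorname{vec}X_{ti}$. Then $\|H_t\|_F^2\le2$, and $\mathbb E\langle X_{ti},U\rangle^4\le C$ whenever $\|U\|_F=1$. In particular, $\Sigma_t\preceq CI$. There is also $\sigma_t\ge0$ with $\sigma_t^2\le d/(d-1)$ such that*

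$$\|\Sigma_t-\sigma_t^2I\|_F\le C,\qquad\|\Sigma_t^{1/2}-\sigma_tI\|_F^2\le C(mn)^{1/3}.\tag{6}$$

*Proof.* Write $\widehat g=au$ with $u=\sqrt d\,z$. Given $\xi$, the scalar $a/\sqrt d$ is an odd, 1-Lipschitz function of $z$. The spherical Poincaré inequality gives $\sigma^2:=\mathbb Ea^2\le d/(d-1)$. Spherical concentration, used as in Shamir (2017), gives $\mathbb Ea^8\le C$ and $\mathbb E\langle u,v\rangle^8\le C$ for unit $v$. Cauchy–Schwarz yields the fourth-moment bound and $\|\mathbb E\widehat g\|\le\sigma$.

For symmetric $B$, we have $\operatorname{Var}(u^\top Bu)\le2\|B\|_F^2$. Also $\mathbb Ea^4\le\sigma(\mathbb Ea^6)^{1/2}\le C\sigma$. Hence $\|\mathbb E[a^2(uu^\top-I)]\|_F\le C\sqrt\sigma$. Subtracting the outer product of the mean and restricting to the block shows that $\Delta=\Sigma_t-\sigma^2I$ has $\|\Delta\|_F\le C\sqrt\sigma$. Finally, eigenvalue by eigenvalue,

$$\|\Sigma_t^{1/2}-\sigma I\|_F^2\le\min\{\|\Delta\|_F^2/\sigma^2,\|\Delta\|_*\}\le C\min\{1/\sigma,\sqrt{mn\sigma}\}\le C(mn)^{1/3}.\qquad\square$$

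**Lemma A.3 (Hard oracles).** *Fix separated points, and let $\xi^1,\dots,\xi^T$ be independent random vectors in the closed unit ball. There is an oracle satisfying Assumption 2.1 with $f(x_t\pm rz;\xi)=\pm r\langle\xi^t,z\rangle$. For it, $H_t$ is the block of $\mathbb E\xi^t$. If $\xi^t$ is uniform on the sphere, then $\Sigma_t=I$.*

*Proof.* Choose a smooth $\chi$ with $|\chi'|\le1$, $\chi(s)=s$ on $[0,r]$, and $\chi=0$ on $[3r,\infty)$. The map $\phi(x)=\chi(\|x\|)x/\|x\|$ is smooth, compactly supported and 1-Lipschitz. Set $f(x;\xi)=\sum_t\langle\xi^t,\phi(x-x_t)\rangle$. The supports of the summands have disjoint interiors, so $f$ is 1-Lipschitz. The remaining claims follow from $\widehat g=d\langle\xi^t,z\rangle z$. □

### A.1 Proof of Theorem 3.1

Let $b$ be the supremum in the theorem, and assume $b<\infty$. Then $B(K)=\mathbb E_K[R-(S-\mathbb E_0S)]$ is smooth in the interior of $\mathcal K$ and can be differentiated under the integral. Set

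$$\rho=\max\{m,\sqrt{mN}\},\qquad a=A^2\rho,\qquad\delta=\frac m{20A^4\rho}.$$

We use only parameters with $\delta I\preceq K\preceq2\delta I$. These form a compact subset of the interior.

**Testing positivity.** Let $(e_i)$ be an orthonormal basis of the symmetric matrices. Define the matrix-valued operators $\nabla=\sum e_i\partial_i$ and $\nabla^2=\sum e_ie_j\partial_i\partial_j$. The density $p=dP_K/dP_0$ satisfies $\nabla p=\bar Sp$ and $\nabla^2p=(\bar S^2-\Gamma_K)p$.

Split $R$ into $S-\mathbb E_0S=\bar S+M_K$ and the remainder. This gives

$$0\le\mathbb E_K\langle R,(\bar S-aI)^2\rangle=I_1(K)+I_2(K),\tag{7}$$

where

$$\begin{aligned}I_1&=\mathbb E_K\operatorname{tr}\bar S^3-2a\operatorname{tr}\Gamma_K+\langle M_K,\Gamma_K+a^2I\rangle,\\ I_2&=\sum_{i,j}\langle\partial_i\partial_jB,e_ie_j\rangle-2a\sum_i\langle\partial_iB,e_i\rangle+\langle B,\Gamma_K+a^2I\rangle.\end{aligned}$$

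By (3), $\|\Gamma_K+a^2I\|\le2A^4\rho^2$ and $\|M_K\|_*\le2ANm\delta$. Therefore

$$I_1\le Am^3N-2A\rho m^2N+\tfrac15A\rho m^2N\le-\tfrac45\rho m^2N.\tag{8}$$

**A smooth prior.** Let $K=\delta(I+J)$, where $J$ has density $\pi\propto[\det J\det(I-J)]^{10m}$ on $0\prec J\prec I$. Extended by zero, $\pi$ is $C^2$. For symmetric $X$ we have $\sum e_iXe_i=(X+(\operatorname{tr}X)I)/2$. It follows that

$$\nabla\log\det J=J^{-1},\qquad\nabla^2\log\det J=-\tfrac12\big(J^{-2}+(\operatorname{tr}J^{-1})J^{-1}\big).$$

With $L=\|J^{-1}\|+\|(I-J)^{-1}\|$, we obtain $\|\nabla\pi\|\le CmL\pi$ and $\|\nabla^2\pi\|\le Cm^2L^2\pi$.

The matrix beta variable $J$ has the law of $(W_1+W_2)^{-1/2}W_1(W_1+W_2)^{-1/2}$, where $W_1,W_2$ are independent standard Wishart matrices with $k=21m+1$ degrees of freedom (Muirhead, 1982, §3.3). Thus $\|J^{-1}\|\le1+\|W_2\|\|W_1^{-1}\|$. We have $\mathbb E\|W_2\|^2\le Cm^2$. Proposition 10.4 of Halko et al. (2011) gives, for $s\ge1$,

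$$\Pr\Big(\|W_1^{-1}\|^{1/2}\ge\frac{e\sqrt k\,s}{k-m+1}\Big)\le s^{-(k-m+1)}.$$

Hence $\mathbb E\|W_1^{-1}\|^2\le Cm^{-2}$. By the symmetry $J\mapsto I-J$, it follows that $\mathbb EL^2\le C$.

**Integration by parts.** Average $I_2$ over the prior and move all derivatives onto the density. Since $\|B\|_*\le mb$,

$$|\mathbb E_\pi I_2|\le Cmb\Big(\frac{m^2}{\delta^2}+\frac{am}\delta+A^4\rho^2\Big)\le CA^8mb\rho^2.$$

Together with (7) and (8), this gives $b\ge cA^{-8}mN/\rho=cA^{-8}\min\{N,\sqrt{mN}\}$. □

### A.2 Proofs of Theorem 4.1 and Corollary 4.1

**Lower bound.** In Lemma A.3, let $\xi^t$ be a random sign with mean $\mu_t$, times the basis vector of the chosen coordinate. Then $H_t=\mu_t$. Reveal to the rule the signs $\zeta_{ti}$ drawn in all its queries.

Let $P_0$ make these signs fair, and put

$$s_t=\frac1q\Big(\sum_i\zeta_{ti}\Big)^2,\qquad S=\sum_{t>T-\tau}s_t.$$

Under $P_K$, the last $\tau$ batches are independent Curie–Weiss samples. For a standard normal $g$, the Hubbard–Stratonovich identity reads

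$$e^{Ks_t}=\mathbb E_g\prod_i\exp\big(\sqrt{2K/q}\,g\zeta_{ti}\big).$$

Each batch is therefore a mixture of i.i.d. signs, so $P_K$ is a mixture of admissible oracles. Since $\mathbb E_Ks_t=1+(q-1)\mathbb E\mu_t^2$, the mixture average of $V_T$ is $\bar wM_K/(q-1)$.

We now check (3) with $m=1$ and $N=\tau$. The same identity and $\cosh u\le e^{u^2/2}$ give $\mathbb E_0e^{s_t/4}\le\sqrt2$. For $K\le1/8$, the normalizer of one batch thus lies in $[1,\sqrt2]$. Consequently

$$\mathbb E_Ks_t^3\le C,\qquad\operatorname{Var}_Ks_t\ge2^{-1/2}\operatorname{Var}_0s_t=\sqrt2\,(1-1/q)\ge2^{-1/2}.$$

Independence gives the last two conditions in (3), and $dM_K/dK=\Gamma_K$ gives the first.

Apply Theorem 3.1 to $R=(q-1)(\widehat V+\epsilon)/\bar w$. It yields $\operatorname{Bias}(\widehat V)+\epsilon\ge c\bar w\sqrt\tau/(q-1)$, which proves (a).

**Upper bound.** Equation (4) can be written as

$$v_t=\beta v_{t-1}+\gamma\bar X_t'\bar X_t''+D_t,\qquad D_t=\frac{C_t^2}{A_t+C_t}\ge0.$$

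Put $P_k=\sum_{t\le k}w_t\bar X_t'\bar X_t''$. Then $\mathbb EP_T=\mathbb EV_T$ and

$$\beta^{T-k}v_k=P_k+\sum_{t\le k}\beta^{T-t}D_t.$$

Set $b=\gamma\sqrt\tau/q$. Let $k$ be the last index with $A_k\le b$, or zero if there is none. Then $v_k\le b$, and $D_t\le C_t^2/b$ for $t>k$. On every sample path,

$$0\le v_T-P_T\le b+\max_{0\le k\le T}(-P_k)+\frac1b\sum_t\beta^{T-t}C_t^2.\tag{9}$$

By Lemma A.2, the errors $e_t'=\bar X_t'-H_t$ and $e_t''=\bar X_t''-H_t$ have conditional fourth moments at most $C/q^2$. Hence $\mathbb EC_t^2\le C\gamma^2/q^2$, and the last term of (9) has mean at most $Cb$.

For the middle term, write

$$-P_k=-\sum_{t\le k}w_te_t'e_t''+M_k-J_k,\qquad M_k=-\sum_{t\le k}w_tH_t(e_t'+e_t''),\qquad J_k=\sum_{t\le k}w_tH_t^2.$$

The first sum is a martingale, and Doob's inequality bounds its expected maximum by $Cb$.

The process $J$ is predictable and nondecreasing. Let $M^y$ keep only the increments of $M$ with $J_t\le y$. These increments satisfy $\sum w_t^2H_t^2\le\gamma y$, so the Burkholder–Rosenthal inequality gives $\mathbb E\max_k|M_k^y|^4\le C(\gamma y/q)^2$.

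Suppose $M_k-J_k\ge y>0$, and choose $j\ge0$ with $2^jy\le y+J_k<2^{j+1}y$. Then $M_k^{2^{j+1}y}=M_k\ge2^jy$. Markov's inequality, summed over $j$, gives

$$\Pr\big(\max_k(M_k-J_k)\ge y\big)\le C\big(\gamma/(qy)\big)^2.$$

Integrating yields $\mathbb E\max_k(M_k-J_k)\le C\gamma/q\le Cb$. Taking expectations in (9) proves (b). □

**The corollary.** If $v_1\ge0$, then $v_1-\nu$ is $\nu$-feasible. Part (a) with $T=1$ gives $C_b\ge q^2(c\gamma/q-\nu)$. For small $\nu/\gamma$, choose an even $q$ between $c\gamma/(4\nu)$ and $c\gamma/(2\nu)$. This proves the lower bound. For (4), the bias is $\mathbb ED_1\le\mathbb EC_1^2/\nu\le C\gamma^2/(\nu q^2)$. □

### A.3 Proof of Theorem 4.2

**Upper bound.** Since $\mathbb E\widetilde V_T=\mathbb EV_T$, the bias of (5) for a given oracle is

$$m^{-1}\mathbb E\operatorname{tr}(\widetilde V_T+\epsilon I)_-.\tag{10}$$

It suffices to take $\epsilon=0$. We use the fact that $A\succeq-B+Q$ with $B\succeq0$ implies $\operatorname{tr}A_-\le\operatorname{tr}B+\|Q\|_*$.

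Let $\widehat\Gamma_t=(q-1)^{-1}\sum_i(X_{ti}-\bar X_t)(X_{ti}-\bar X_t)^\top$. Then

$$\widetilde V_T=\sum_tw_t\big(\bar X_t\bar X_t^\top-\widehat\Gamma_t/q\big).\tag{11}$$

As $\mathbb E\operatorname{tr}\widehat\Gamma_t\le Cmn$, the bias is at most $C\gamma N/q$. This settles the case $N\le m$.

Now let $N>m$, and put $E_{ti}=X_{ti}-H_t$, with average $\bar E_t$. We have $\widetilde V_T=V_T+M_T+M_T^\top+Q$, where

$$M_k=\sum_{t\le k}w_tH_t\bar E_t^\top,\qquad Q=\sum_t\frac{w_t}{q(q-1)}\sum_{i\ne j}E_{ti}E_{tj}^\top.$$

Given the past, $\mathbb E[E_{ti}^\top E_{ti}]\preceq CmI_n$, so $\mathbb E\|E_{ti}E_{tj}^\top\|_F^2\le Cm^2n$. Terms with different $(t,\{i,j\})$ are uncorrelated. Therefore

$$m^{-1}\mathbb E\|Q\|_*\le m^{-1/2}\mathbb E\|Q\|_F\le C\gamma\sqrt{mN}/q.$$

At prescribed points, form the concatenations $\mathbf H=[\sqrt{w_t}H_t]_t$ and $\mathbf E=[\sqrt{w_t}\bar E_t]_t$. Let $P$ project onto the row space of $\mathbf H$, which is deterministic and has dimension at most $m$. Then

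$$V_T+M_T+M_T^\top=(\mathbf H+\mathbf EP)(\mathbf H+\mathbf EP)^\top-\mathbf EP\mathbf E^\top.$$

Since $\mathbb E\|\mathbf EP\|_F^2\le C\gamma m^2/q$, the bias is at most $C\gamma(m+\sqrt{mN})/q\le C\Lambda/q$.

At adaptive points we use the log-determinant argument of Lai & Wei (1982). Put $a=\gamma/q$ and $A_k=aI+\sum_{t\le k}w_tH_tH_t^\top$. Completing the square gives

$$V_T+M_T+M_T^\top\succeq-aI-M_T^\top A_T^{-1}M_T.$$

The matrices $A_k$ are predictable and nondecreasing. The expected increment of $\operatorname{tr}(M_k^\top A_k^{-1}M_k)$, given the past, is therefore at most

$$\frac{Cm}qw_k^2\operatorname{tr}(H_k^\top A_k^{-1}H_k)\le\frac{Cm\gamma}q\log\frac{\det A_k}{\det A_{k-1}}.$$

Since $V_T\preceq2I$, these increments sum to at most $Cm^2\gamma q^{-1}\log(1+2/a)$. This completes (a).

**A Gaussian limit.** Let $W=\operatorname{diag}(w_1I_n,\dots,w_TI_n)$. Observe $Y=\Theta+Z\in\mathbb R^{m\times nT}$, where $Z$ has independent standard normal entries. Define

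$$\mathsf b(\lambda)=\inf_{R\succeq0}\sup_\Theta\frac1m\big\|\mathbb E_\Theta R(Y)-\Theta W\Theta^\top-\lambda I\big\|_*.$$

**Lemma A.4 (Transfer).** *At separated points, every tame sequence of $(\lambda/q)$-feasible rules has $\liminf q\operatorname{Bias}(\widehat V_q)\ge\mathsf b(\lambda)$.*

*Proof.* Pass to a subsequence along which $q\operatorname{Bias}(\widehat V_q)$ tends to its lower limit $b$, assumed finite. Constants in this proof may depend on everything except $q$.

Given $\Theta$, let $\theta_t\in\mathbb R^d$ be its $t$-th block padded with zeros. In Lemma A.3, give $\xi^t$ the density proportional to $e^{\langle\eta_t,\xi\rangle}$ on the unit sphere, with $\eta_t=d\theta_t/\sqrt q$. Then $\mathbb E\xi^t=\theta_t/\sqrt q+O(q^{-3/2})$, so $qV_T\to\Theta W\Theta^\top$.

One query reveals $(z,y)$ with $y=\langle\xi^t,z\rangle$. Under $\Theta=0$ and given $(z,y)$, we have $\xi^t=yz+\sqrt{1-y^2}\,\omega$, with $\omega$ uniform on the unit sphere of $z^\perp$. The log-likelihood ratio of this query is thus, uniformly in $(z,y)$,

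$$y\langle\eta_t,z\rangle+\tfrac12\eta_t^\top\Omega\eta_t+O(q^{-2}),\qquad\Omega=\frac{1-y^2}{d-1}(I-zz^\top)-\frac Id.$$

Direct computation gives $\mathbb E_0\Omega=-I/d^2$, and $\mathbb E_\Theta\Omega$ differs from this by $O(q^{-1/2})$.

Let $\mathcal E_q$ be the event that, at every step, the batch average of $\Omega$ is within $q^{-1/4}$ of $-I/d^2$. Hoeffding's inequality gives $\Pr_\Theta(\mathcal E_q^c)\le Ce^{-c\sqrt q}$. Uniformly on $\mathcal E_q$, the full log-likelihood ratio equals

$$\langle\Theta,Y_q\rangle-\tfrac12\|\Theta\|_F^2+o(1),\qquad Y_q=[\sqrt q\,\bar X_t]_t.\tag{12}$$

Put $R_q=q\widehat V_q+\lambda I\succeq0$, and define the PSD-valued measure

$$\nu_q(B)=\mathbb E_0[R_q\mathbf 1_{\mathcal E_q}\mathbf 1\{Y_q\in B\}].$$

Tameness and Cauchy–Schwarz give $\mathbb E_\Theta[R_q\mathbf 1_{\mathcal E_q^c}]\to0$. The bias bound keeps $\mathbb E_\Theta R_q$ bounded. Because $R_q\succeq0$, the error in (12) changes the expectation by a factor $1+o(1)$ in the PSD order. Hence

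$$\mathbb E_\Theta R_q=\int e^{\langle\Theta,y\rangle-\|\Theta\|_F^2/2}\,\nu_q(dy)+o(1).$$

The Laplace transforms of $\operatorname{tr}\nu_q$ are therefore bounded at every $\Theta$. This makes the measures tight and every exponential uniformly integrable. A subsequential weak limit $\nu$ is PSD-valued, and $u(\Theta)=\int e^{\langle\Theta,y\rangle-\|\Theta\|_F^2/2}\nu(dy)$ satisfies

$$m^{-1}\|u(\Theta)-\Theta W\Theta^\top-\lambda I\|_*\le b\qquad\text{for all }\Theta.$$

It remains to turn $\nu$ into a statistic. For $\varrho\in(0,1)$, pass $\nu$ through the kernel $y\mapsto\varrho y+\sqrt{1-\varrho^2}Z$. The result has a PSD density $R$ with respect to the standard Gaussian law, and $\mathbb E_\Theta R=u(\varrho\Theta)$. The statistic $R/\varrho^2$ shows that $\mathsf b(\lambda)\le\varrho^{-2}b+(\varrho^{-2}-1)\lambda$. Let $\varrho\uparrow1$. □

**Lower bound.** Since $\mathsf b(\lambda)\ge\mathsf b(0)-\lambda$, it remains to show $\mathsf b(0)\ge c\Lambda$.

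For $K\in\mathcal K$, put $\Sigma=(I-2K)^{-1}$, so that $I\preceq\Sigma\preceq\frac43I$. Draw the last $N$ columns of $\Theta$ independently from $\mathcal N(0,\Sigma-I)$, and set the others to zero. The last $N$ columns $y_j$ of $Y$ are then independent $\mathcal N(0,\Sigma)$. This is the exponential family with $S=\sum_jy_jy_j^\top$, and

$$M_K=N(\Sigma-I),\qquad\Gamma_K=N\big(\Sigma^2+(\operatorname{tr}\Sigma)\Sigma\big),$$

$$\mathbb E_K\operatorname{tr}\bar S^3=N\,\mathbb E\operatorname{tr}(yy^\top-\Sigma)^3\le N\,\mathbb E\|y\|^6\le CNm^3.$$

The first inequality holds because eigenvalues are monotone in the PSD order. Also $0\preceq M_K\preceq3NK$, so (3) holds with an absolute constant.

The mixture average of $\Theta W\Theta^\top$ is $\bar wM_K$. Applying Theorem 3.1 to $R/\bar w$ gives $\mathsf b(0)\ge c\bar w\min\{N,\sqrt{mN}\}$. Equation (2) and Lemma A.4 prove (b). □

### A.4 Proof of Theorem 4.3

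Constants here may depend on $\alpha,\beta,T,\kappa$. Put $w_\Sigma=\sum w_t$ and

$$\Lambda_\alpha=\lim\frac\Lambda n=\inf_{x>0}\Big\{\alpha x+\sum_t\frac{w_t^2}{x+w_t}\Big\}>0.$$

**Below the threshold.** By Marchenko & Pastur (1967), the expected spectral distribution of $ZWZ^\top/n$ converges to a compactly supported law $\mu$. All moments converge, since $\|Z\|/\sqrt n$ has bounded moments. The Stieltjes transform $s(z)=\int(u-z)^{-1}\mu(du)$ satisfies

$$z=-\frac1s+\sum_t\frac{w_t}{1+\alpha w_ts}.$$

For real $z$ below the support, $s(z)>0$, and the equation holds by continuity. Substituting $x=1/(\alpha s)$ gives

$$z=w_\Sigma-\alpha x-\sum_t\frac{w_t^2}{x+w_t}\le w_\Sigma-\Lambda_\alpha.$$

Hence $\min\operatorname{supp}\mu\le w_\Sigma-\Lambda_\alpha$.

Since $\kappa<1$, we can choose $\delta>0$ so that $(1+\delta^2)u-w_\Sigma+\kappa\Lambda_\alpha$ is negative near the lower end of the support. By Weierstrass approximation and rescaling, there is a real polynomial $p$ with

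$$\int\big((1+\delta^2)u-w_\Sigma+\kappa\Lambda_\alpha\big)p(u)^2\,\mu(du)=-1.$$

Take the prior $\Theta=\delta U$, with $U$ a standard Gaussian matrix, and define

$$P(Y)=p\Big(\frac{YWY^\top}{(1+\delta^2)n}\Big)^2\succeq0,\qquad R_0=YWY^\top-nw_\Sigma I+\kappa\Lambda I.$$

The statistic $R_0$ is unbiased for $\Theta W\Theta^\top+\kappa\Lambda I$. Under the prior, $Y/\sqrt{1+\delta^2}$ is standard Gaussian, so

$$\mathbb E\langle R_0,P(Y)\rangle=-(1+o(1))\,mn.\tag{13}$$

We next express $P(Y)$ as a posterior mean. Put $a=(1+\delta^2)/\delta$ and $a'=a/\sqrt{1+\delta^2}$. For an independent standard Gaussian matrix $U'$, set

$$Q(U)=\mathbb E_{U'}P(aU+\mathrm i\,a'U'),$$

where $P$ is extended as a polynomial in the entries. The matrix $Q(U)$ is real and symmetric. Gaussian operator-norm moments give $\mathbb E\|Q(U)\|\le C$, uniformly in $n$.

Given $Y$, the matrix $aU$ is distributed as $Y+a'U''$, with $U''$ standard Gaussian. Every nonconstant monomial in the entries of $U''+\mathrm iU'$ has mean zero. Thus $\mathbb E[Q(U)\mid Y]=P(Y)$.

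Let $R\succeq0$ have worst-case bias $b<\infty$ in the problem defining $\mathsf b(\kappa\Lambda)$. Then $\mathbb E_\Theta\operatorname{tr}R$ grows at most quadratically in $\Theta$, so the expectations below converge absolutely. Using (13), then conditioning on $Y$ and on $\Theta$ in turn,

$$(1+o(1))\,mn\le\mathbb E\langle R-R_0,P(Y)\rangle=\mathbb E\big\langle\mathbb E_\Theta[R-R_0],Q(U)\big\rangle\le Cmb.$$

So $\mathsf b(\kappa\Lambda)\ge c'n$ for large $n$, and Lemma A.4 proves (a).

**At or above the threshold.** We first bound the spectrum from below, uniformly over the signal.

**Lemma A.5 (Uniform lower edge).** *Fix $x>0$. For weights $w_t'\in[0,2]$, let $W'=\operatorname{diag}(w_t'I_n)$ and*

$$\ell=n\sum_t\frac{w_t'x}{x+w_t'}-mx.$$

*Uniformly over these weights and all deterministic $B\in\mathbb R^{m\times nT}$, the matrix $Y=B+ZW'^{1/2}$ satisfies $\mathbb E(\ell-\lambda_{\min}(YY^\top))_+=o(n)$.*

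*Proof.* By continuity, assume the weights are positive. We use Gordon's inequality in the form given by Thrampoulidis et al. (2015). For $v,u$ ranging over compact sets, a continuous function $\Psi$, independent standard Gaussian vectors $g,h$, and any real $y$,

$$\Pr\Big(\min_v\max_u\{v^\top Zu+\Psi(v,u)\}<y\Big)\le2\Pr\Big(\min_v\max_u\{\|v\|g^\top u+\|u\|h^\top v+\Psi(v,u)\}\le y\Big).$$

Apply it to $\lambda_{\min}(YY^\top)=\min_{\|v\|=1}\max_a\{2v^\top Ya-\|a\|^2\}$ with $u=2W'^{1/2}a$, restricting $a$ to a ball whose radius tends to infinity. It then suffices to bound from below

$$\Phi=\min_{\|v\|=1}\max_a\big\{2\langle B^\top v+W'^{1/2}g,a\rangle+2\|W'^{1/2}a\|\,h^\top v-\|a\|^2\big\}.$$

The middle term is at least $-a^\top W'a/x-x(h^\top v)^2$. Put $D=(I+W'/x)^{-1}$, $\widetilde B=BD^{1/2}$ and $\widetilde g=(DW')^{1/2}g$. Maximizing over $a$ gives

$$\Phi\ge\min_{\|v\|=1}\big\{\|\widetilde B^\top v+\widetilde g\|^2-x(h^\top v)^2\big\}.$$

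The covariance of $\widetilde g$ is at most $xI$ and has trace $\ell+mx$.

Fix $\eta\in(0,1/2)$. Let $s$ be the smallest number $s\ge\eta mx$ for which $R=(\widetilde B\widetilde B^\top+sI)^{-1}$ satisfies $x\operatorname{tr}R\le1-\eta$. Then $s\le2mx$. Either $s=\eta mx$ or $x\operatorname{tr}R=1-\eta$, and in both cases

$$s(1-x\operatorname{tr}R)\le2\eta mx.\tag{14}$$

Add $s(\|v\|^2-1)$ to the objective and minimize over all $v\in\mathbb R^m$. When $xh^\top Rh<1$, the Sherman–Morrison formula yields

$$\Phi\ge\widetilde g^\top(I-\widetilde B^\top R\widetilde B)\widetilde g-s-\frac{x(h^\top R\widetilde B\widetilde g)^2}{1-xh^\top Rh}.$$

The three random quantities obey the following bounds.

- The first quadratic form has variance at most $2x^2nT$. Its mean is at least $\ell+mx-x\operatorname{tr}(R\widetilde B\widetilde B^\top)=\ell+sx\operatorname{tr}R$.
- The variable $xh^\top Rh$ has mean at most $1-\eta$ and variance $2x^2\operatorname{tr}R^2\le2/(\eta m)$.
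- We have $\mathbb E(h^\top R\widetilde B\widetilde g)^2\le x\operatorname{tr}R\le1$.

By (14) and Chebyshev's inequality, $\Phi>\ell-3\eta mx$ with probability $1-o(1)$, uniformly. Gordon's inequality transfers this bound to $\lambda_{\min}(YY^\top)$. Since $\lambda_{\min}\ge0$, $\ell=O(n)$ and $\eta$ is arbitrary, the lemma follows. □

Now fix $\eta>0$, and choose $x>0$ with $\alpha x+\sum_tw_t^2/(x+w_t)\le\Lambda_\alpha+\eta$.

At fixed dimensions, take oracles along which $q$ times (10) tends to $\limsup_qq\operatorname{Bias}(\widehat V^{\rm D})$. Pass to a subsequence on which all $\Sigma_t$ and $\sigma_t$ converge, and use the same symbols for the limits. These limits satisfy (6). Put $w_t'=w_t\sigma_t^2$, and define $\ell$ as in Lemma A.5.

By (11),

$$q\widetilde V_T=(B_q+E_q)(B_q+E_q)^\top-\sum_tw_t\widehat\Gamma_t,$$

where $B_q=[\sqrt{qw_t}H_t]_t$ is deterministic and $E_q=[\sqrt{qw_t}\bar E_t]_t$. Let $\lambda_q$ be the least eigenvalue of the first term. Then

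$$\frac1m\operatorname{tr}(q\widetilde V_T+\kappa\Lambda I)_-\le\Big(n\sum_tw_t'-\ell-\kappa\Lambda\Big)_++\frac1m\sum_tw_t\|\widehat\Gamma_t-n\sigma_t^2I\|_*+(\ell-\lambda_q)_+.\tag{15}$$

We bound the three terms in order.

*First term.* We have $n\sum_tw_t'-\ell=mx+n\sum_tw_t'^2/(x+w_t')$. The function $w\mapsto w^2/(x+w)$ is increasing, $\sigma_t^2\le d/(d-1)\to1$, and $\kappa\ge1$. So this term is at most $\eta n+o(n)$.

*Second term.* The directional estimates are bounded by $d$. As $q\to\infty$, $\widehat\Gamma_t$ therefore converges in $L^1$ to the partial trace of $\Sigma_t$ over columns. Partial trace contracts the nuclear norm. By (6), the limiting expectation is at most $C\sqrt{mn}/m=O(1)$.

*Third term.* As a function of $E_q$, this term is bounded by $\ell_+$ and is $2\sqrt{\ell_+}$-Lipschitz, whatever $B_q$ is. By the central limit theorem for bounded triangular arrays, $E_q$ converges to a Gaussian matrix with independent blocks of covariance $w_t\Sigma_t$. Weak convergence is uniform over bounded Lipschitz classes, so we may replace $E_q$ by this limit. By (6), replacing the limit by $ZW'^{1/2}$ costs at most $C\sqrt n\,(mn)^{1/6}=o(n)$. Lemma A.5 bounds the remaining expectation by $o(n)$.

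Taking expectations in (15) gives $\limsup_qq\operatorname{Bias}(\widehat V^{\rm D})\le\eta n+o(n)$. Since $\eta$ is arbitrary, (b) follows. □
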